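# Optimal Error Curves for Contract Scheduling with Distributional Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

A contract schedule turns an algorithm that needs its running time in advance into one that can be interrupted. A predicted distribution of the interruption time improves such schedules, but their behaviour under errors in the distribution has been bounded only for one special prediction. We ask which functions of the error a deterministic scheduler can guarantee for *all* predictions, when the error is unknown and is measured by the Earth Mover's Distance. We show that the Pareto-optimal error curves form an explicit one-parameter family. Each is attained by an exponential schedule with a suitable phase, and every algorithm is dominated by one member of the family at all errors simultaneously. In particular, there is a single best curve for 4-robust algorithms. We also consider $k$ predicted distributions. Here the optimal consistency of a 4-robust schedule is $4\big(2^{1-1/k}-1+\frac{\ln 2}{k}\big)$, and we find the best error curve compatible with it.

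## 1 Introduction

A *contract algorithm* receives a time budget as input, and gives no useful answer if it is stopped early. [Russell and Zilberstein, 1991] made such algorithms interruptible by running them repeatedly with growing budgets. The increasing sequence $X=(x_i)$ of budgets is a *schedule*. If $\ell(X,T)$ is the length of the longest contract completed by time $T$, the *acceleration ratio* of $X$ is

$$\mathrm{acc}(X)=\sup_T \frac{T}{\ell(X,T)}.$$

Its smallest possible value is 4, which is achieved by doubling.

### 1.1 Contract scheduling with erroneous predictions

When the interruption is predicted, a schedule is judged by its *consistency*, the ratio under a correct prediction, and its *robustness*, the acceleration ratio. For a single predicted time, the best consistency of a 4-robust schedule is 2 [Angelopoulos and Kamali, 2023]. [Angelopoulos et al., 2024] introduced two richer kinds of advice. They showed that the best guarantee on the consistency of a 4-robust schedule is $4\ln2$ for a predicted distribution, and $2^{2-1/k}$ for $k$ predicted times.

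That paper also made two observations on errors. First, a 2-consistent, 4-robust schedule is brittle: an arbitrarily small error raises its ratio to nearly 4. Second, for the distribution $\mu_D$ with density $2D/T^2$ on $[D,2D]$, an error $\varepsilon$ in Earth Mover's Distance (EMD) raises the ratio only to $4\ln 2+O(\sqrt{\varepsilon/D})$.

However, all 4-robust schedules have the same consistency on $\mu_D$, so the second result does not say how a prediction should be used. Choosing the most consistent schedule fails, because a point mass is also a distribution. This leads to our question. *Which functions of the error can be guaranteed on every predicted distribution, by a scheduler that does not know the error?* Consistency and robustness are only the two ends of such a function, and each intermediate error could have its own tradeoff with all the others.

### 1.2 Contribution

Let $\eta$ be the EMD between the predicted and the true distribution, divided by the predicted mean. For $b>1$, put

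$$a_b=\Big(1-\frac1b\Big)^2,\qquad r_b=\frac{b^2}{b-1}=\frac{b-1}{a_b},\qquad I=\big(0,\tfrac12\big]\cup\{1\},$$

and define

$$C_b(\eta)=\inf_{t\in I}\ \frac{b^{\,t+(1-t)\eta}-1}{a_b\,t}. \tag{1}$$

This curve starts at $C_b(0)=(\ln b)/a_b$ and equals $r_b$ for $\eta\ge1$. Let $b^*\approx3.513$ be the root of $b-1=2\ln b$ that exceeds 1. The value $C_b(0)$ strictly decreases in $b$ up to $b^*$, and increases afterwards. Note that $r_{b^*}<5$.

We begin with an upper bound. For every prediction and every base $b$, we find one exponential schedule whose ratio is at most $C_b(\eta)$ for all $\eta$ (Theorem 5). For $b=2$, the bound is

$$C_2(\eta)=4\ln2\,\big(1+\sqrt{2\eta\ln2}+O(\eta)\big),$$

and no 4-robust algorithm improves on it at any $\eta$, even if it knows $\eta$. This extends the smoothness theorem of [Angelopoulos et al., 2024] from $\mu_D$ to all predictions, and replaces its estimate by the exact value.

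Our main result is a converse for arbitrary schedules, with no restriction on robustness. **For every algorithm there is one $b\in[2,b^*]$ such that its worst-case ratio at error $\eta$ is at least $C_b(\eta)$, for all $\eta\ge 0$** (Theorem 7 and Corollary 11). These curves are therefore exactly the Pareto-optimal ones. In particular, every algorithm is dominated at all errors by one with an optimal consistency/robustness tradeoff. Leaving that tradeoff never buys any smoothness.

Last, we combine the two advice models and let $k$ experts each predict a distribution. We find the optimal consistency of 4-robust schedules, which exceeds the value $2^{2-1/k}$ for $k$ points by less than $1/k^2$. It can be achieved together with $O(\sqrt\eta)$ degradation, and we determine the best curve that achieves it (Theorems 12 and 14).

### 1.3 Other related work

For single-valued predictions, [Elenter et al., 2024] studied brittleness and introduced user-specified error profiles. [Angelopoulos et al., 2025] choose among doubling schedules by decision-theoretic criteria. [Benomar and Perchet, 2025] and, for contract scheduling, [Zaakour et al., 2026] obtain smoothness by randomly perturbing the prediction, at a cost in consistency. For a given predicted distribution, [Angelopoulos and Simon, 2025] compute bidding strategies that optimally trade consistency against robustness. Guarantees under unknown EMD error are known for ski rental [Cui and Dinitz, 2026] and for binary search [Dinitz et al., 2024]; the latter work also allows several distributions.

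The number $C_b(0)$ is known as the ratio of an exponential schedule with a uniformly random phase and no advice [Angelopoulos, 2015]. Its minimum, about 2.455, is the optimal randomized acceleration ratio [Zaakour et al., 2026]. Those guarantees average over the scheduler's random choices. Our schedules are deterministic, as in [Angelopoulos et al., 2024], so the true distribution may depend on the schedule.

We use several known ideas. Our choices of phase rest on a continuous form of the cycle lemma [Dvoretzky and Motzkin, 1947] and on the rising sun lemma [Riesz, 1932]. Lemma 2 is an elementary form of the duality used in distributionally robust optimization [Gao and Kleywegt, 2023]. Scale-invariant hard distributions are standard for these problems; see, e.g., [Zaakour et al., 2026]. Lemma 9 discounts short steps, and a similar device appears in [Guo et al., 2026] for an average-case measure without errors.

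## 2 Preliminaries

Following [Angelopoulos et al., 2024], a schedule is a bi-infinite increasing sequence $X=(x_i)_{i\in\mathbb Z}$ of positive lengths, with finite completion times $S_i=\sum_{j\le i}x_j$. When $X$ is clear, we write $\ell(T)$ for $\ell(X,T)$. We write $\ell^-(T)$ for the length of the longest contract completed *strictly* before $T$.

A prediction is a distribution $\mu$ on $(0,\infty)$ with finite mean $m$, and $z$ denotes a random variable with law $\mu$. A *perturbation* of $z$ is a positive integrable random variable $z'$ defined jointly with $z$. The distance $\mathrm{EMD}(\mu,\mu')$ is the minimum of $\mathbb E|z-z'|$ over perturbations with law $\mu'$. The ratio of $X$ at error $\eta\ge0$ is

$$c_\eta(X,\mu)=\sup\Big\{\frac{\mathbb E[z']}{\mathbb E[\ell(X,z')]}\ :\ \mathbb E|z-z'|\le\eta m\Big\}.$$

Thus $c_0(X,\mu)$ is the consistency as defined in [Angelopoulos et al., 2024], and $\sup_\eta c_\eta(X,\mu)=\mathrm{acc}(X)$.

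An *algorithm* $\mathcal A$ maps predictions to schedules. Its *error curve* is the function

$$\eta\mapsto c_\eta(\mathcal A)=\sup_\mu c_\eta(\mathcal A(\mu),\mu).$$

An error curve is *Pareto-optimal* if no different error curve is pointwise at most it.

The *exponential schedule* $X_b(\lambda)$, with base $b$ and phase $\lambda$, has completion times $S_i=b^{i+\lambda}$. It satisfies

$$\ell(T)=a_b\sum_{i:\,S_i\le T}S_i\qquad\text{and}\qquad S_i=r_b\,\ell^-(S_i), \tag{2}$$

and its robustness is $r_b$.

**Proposition 1** ([Angelopoulos et al., 2024], Proposition 1). *The 4-robust schedules are exactly the schedules $X_2(\lambda)$.*

The next lemma removes the constraint on the size of a perturbation. It applies to every schedule.

**Lemma 2** (Appendix). *Let $\eta>0$ and $c=c_\eta(X,\mu)<\infty$. There is $t\in(0,\frac12]$ such that every perturbation $z'$ satisfies at least one of the following conditions:*

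$$ct\,\mathbb E[\ell^-(z')]+\mathbb E[(z-z')^+]\ \ge\ \big(t+(1-t)\eta\big)m, \tag{3}$$

$$t=\tfrac12\quad\text{and}\quad \mathbb E[z']\le c\,\mathbb E[\ell^-(z')]. \tag{4}$$

## 3 Distributional advice

For a fixed base, all that matters about a prediction is one periodic function.

**Definition 3.** *The* phase density *of $\mu$ in base $b$, and its integral from $\lambda$, are*

$$g(u)=\frac{\ln b}{m}\sum_{i\in\mathbb Z}b^{i+u}\Pr[z\ge b^{i+u}],\qquad G_\lambda(h)=\int_\lambda^{\lambda+h}g(u)\,du .$$

*Algorithm $\mathrm{Shift}_b$ returns $X_b(\lambda)$, for a phase $\lambda\in[0,1]$ that minimizes $G_0(\lambda)-\lambda$.*

The function $g$ has period 1, and $b^{-u}g(u)$ is nonincreasing. Summing the geometric series for each value of $z$ gives $\frac{\ln b}{b-1}\le g\le\frac{b\ln b}{b-1}$. Hence $G_\lambda$ is an increasing bijection of $[0,\infty)$. With $S_i=b^{i+\lambda}$, the substitution $T=b^{i+u}$ gives

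$$m\,G_\lambda(h)=\sum_i\int_{S_i}^{b^hS_i}\Pr[z\ge T]\,dT. \tag{5}$$

In particular, $G_\lambda(1)=1$. From (2) we also have

$$c_0(X_b(\lambda),\mu)=\frac{\ln b}{a_b\,g(\lambda)}. \tag{6}$$

We first compute the ratio of any exponential schedule, on any prediction and at any error.

**Theorem 4.** *For every $\mu$, $b$, $\lambda$ and $\eta\ge0$,*

$$c_\eta(X_b(\lambda),\mu)\ \le\ \inf_{t\in I}\frac{b^{\,G_\lambda^{-1}(t+(1-t)\eta)}-1}{a_b\,t},$$

*with equality if $\eta>0$.*

*Proof.* For $0<h\le1$, the intervals $[S_i,b^hS_i]$ have disjoint interiors. Let $K_h(z)$ be the length of the part of their union that lies below $z$. By (5), $\mathbb E[K_h(z)]=mG_\lambda(h)$.

We start with the upper bound. The term $t=1$ equals the robustness $r_b$. So fix $t\le\frac12$, and let

$$h=G_\lambda^{-1}\big(t+(1-t)\eta\big),\qquad c=\frac{b^h-1}{a_bt}.$$

If $h>1$, then $c>r_b$ and there is nothing to prove. Otherwise, for any $z,z'>0$,

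$$K_h(z)\le ct\,\ell(z')+(z-z')^+.$$

Indeed, the intervals with $S_i\le z'$ have total length $ct\,\ell(z')$ by (2), and all other intervals lie above $z'$.

Let $d^-=\mathbb E[(z-z')^+]$ and $d^+=\mathbb E[(z'-z)^+]$, and suppose that $d^-+d^+\le\eta m$. Taking expectations and using $1-t\ge t$, we get

$$ct\,\mathbb E[\ell(z')]\ \ge\ tm+(1-t)(d^-+d^+)-d^-\ \ge\ t(m-d^-+d^+)=t\,\mathbb E[z'].$$

This proves the upper bound.

For the converse, let $\eta>0$ and $c=c_\eta(X_b(\lambda),\mu)$. We may assume that $c<r_b$. Take $t$ from Lemma 2, and define $h\in(0,1)$ by $b^h=1+cta_b$. Set

$$z'=S_i\quad\text{when}\quad b^hS_{i-1}\le z<b^hS_i.$$

Then $z'=r_b\,\ell^-(z')$, so (4) fails and (3) holds. Moreover, $ct\,\ell^-(z')+(z-z')^+=K_h(z)$. Thus (3) says that $G_\lambda(h)\ge t+(1-t)\eta$. It follows that $c=(b^h-1)/(a_bt)$ is at least the stated infimum. ∎

If $\eta$ were known, averaging over $\lambda$ would give a phase that is good for the relevant value of $h$. The phase of Definition 3 is good for all values of $h$ at once.

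**Theorem 5.** *For every $b>1$, algorithm $\mathrm{Shift}_b$ is $r_b$-robust, and $c_\eta(\mathrm{Shift}_b)\le C_b(\eta)$ for all $\eta\ge0$.*

*Proof.* The function $G_0(u)-u$ is continuous and has period 1, so the chosen $\lambda$ is a global minimizer. Hence $G_\lambda(h)=G_0(\lambda+h)-G_0(\lambda)\ge h$ for all $h\ge0$. Equivalently, $G_\lambda^{-1}(p)\le p$ for all $p\ge 0$. The claim follows from Theorem 4. ∎

If $\mu$ has $n$ atoms, their logarithms modulo 1 cut $[0,1]$ into at most $n+1$ intervals. On each interval, $g$ is a constant multiple of $b^u$. One sweep after sorting therefore finds $\lambda$ with $O(n\log n)$ operations, counting logarithms and exponentials at unit cost.

**Corollary 6.** *Every 4-robust schedule $X$ has $c_\eta(X,\mu_D)=C_2(\eta)$ for all $\eta\ge0$. Hence $\mathrm{Shift}_2$ is optimal among 4-robust algorithms at every error.*

*Proof.* For $T=2^u\in(D,2D]$, the sum in Definition 3 equals $T+T(2D/T-1)=2D$. So $g$ is constant, and thus $g\equiv1$. Apply Proposition 1, Theorem 4 and (6). ∎

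Expanding (1), where the best $t$ is about $\sqrt{2\eta/\ln b}$ for small $\eta$, gives

$$C_b(\eta)=C_b(0)\big(1+\sqrt{2\eta\ln b}+O(\eta)\big).$$

Also, $C_2(\eta)<4$ if and only if $\eta<(\log_2(1+t)-t)/(1-t)$ for some $t\le\frac12$. This quotient increases in $t$, since its numerator is concave and vanishes at 1. So advice improves the guarantee of 4-robust algorithms exactly when $\eta<\log_2(9/8)\approx0.17$.

### 3.1 A lower bound for all schedules and all errors

Above robustness 4, a schedule may vary its growth rate, and might hope to use different rates against different errors. We show that this does not help. Let $Z\ge1$ satisfy $\Pr[Z\ge T]=1/T$ for $T\ge1$. Let $\pi_M$ be the law of $z=\min(Z,M)$, and put $\Lambda=\ln M$. The mean of $\pi_M$ is $m=1+\Lambda$.

**Theorem 7.** *For every $M>1$ and every schedule $X$, there is $b\in[2,b^*]$ such that*

$$c_\eta(X,\pi_M)\ \ge\ C_b(\eta)-\frac{225}{\ln M}\qquad\text{for all }\eta\ge0.$$

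We first fix the notation and the base. Let $T_1<\dots<T_n$ be the completion times of $X$ in $(1,M)$, and put $T_0=1$ and $T_{n+1}=M$. For $1\le i\le n+1$, define

$$y_i=\ln\frac{T_i}{T_{i-1}},\qquad \rho_i=1-e^{-y_i},\qquad \omega_i=\min\Big(1,\frac{y_i}{\ln2}\Big).$$

The sum $N=\sum_i\omega_i$ counts the steps, where a step shorter than a doubling counts fractionally. Since $\sum_iy_i=\Lambda\ge N\ln2$, the number

$$b=\min\big(e^{\Lambda/N},\,b^*\big)$$

lies in $[2,b^*]$. It does not depend on $\eta$.

Put $\xi_0=\rho_0=0$. For $1\le i\le n$, let $\xi_i=T_i-T_{i-1}$ and $\Delta_i=\xi_i-\xi_{i-1}$. The contract completed at $T_i$ has length $\xi_i$ if $i\ge2$, and length in $[\xi_1,\xi_1+1]$ if $i=1$. Therefore $\Delta_i\ge0$, and

$$\ell^-(T)\le1+\sum_{1\le i\le n:\ T_i<T}\Delta_i\qquad\text{for }T\le M. \tag{7}$$

The proof uses the two quantities

$$Q(s)=\sum_{i=1}^n\ln\Big(1+\frac{s\Delta_i}{T_i}\Big),\qquad W=\sum_{i=1}^{n+1}\ln\frac{1+e^{y_i}}2 .$$

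Each term of $Q$ depends on two consecutive steps. Our first lemma separates them.

**Lemma 8.** *For every $s>0$, we have $Q(s)\le s+\sum_{i=1}^{n+1}\ln(1+s\rho_i^2)$.*

*Proof.* Note that $\Delta_i/T_i=\rho_i-\rho_{i-1}+\rho_i\rho_{i-1}$. Let $\theta_i=\arctan(\sqrt s\,\rho_i)$, $\delta_i=\theta_i-\theta_{i-1}$ and $\varphi=\arctan\sqrt s$. Then

$$
\begin{aligned}
1+\frac{s\Delta_i}{T_i}&=1+\tan\theta_i\tan\theta_{i-1}+\sqrt s\,(\tan\theta_i-\tan\theta_{i-1})\\
&=\frac{\cos(\delta_i-\varphi)}{\cos\varphi}\cdot\frac1{\cos\theta_i\cos\theta_{i-1}}.
\end{aligned}
$$

The left side is positive and $|\delta_i-\varphi|<\pi$, so $|\delta_i-\varphi|<\pi/2$. On $(-\pi/2,\pi/2)$, the function $\ln\cos$ is concave, and its slope at $-\varphi$ is $\sqrt s$. Hence the logarithm of the first factor is at most $\sqrt s\,\delta_i$. These terms telescope to $\sqrt s\,\theta_n\le s$. For the second factor, use $\theta_0=0$ and $-2\ln\cos\theta_i=\ln(1+s\rho_i^2)$. ∎

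The second lemma compares the separated steps with those of base $b$.

**Lemma 9** (Appendix). *With sums over $1\le i\le n+1$:*

*(a) $\sum_i\ln(1+s\rho_i^2)\le\Lambda\log_b(1+sa_b)$ for every $0<s\le4$;*

*(b) $\sum_i\ln(1+r_b\rho_i^2/2)\le W$.*

The third lemma constructs the adversary's perturbation. As in Theorem 4, the idea is to move the mass of a window of length $s\Delta_i$ after $T_i$ back to $T_i$. In an irregular schedule these windows may overlap, so we merge them.

**Lemma 10.** *For every $s>0$ there is a perturbation $z'$ such that*

$$s\,\mathbb E[\ell^-(z')]+\mathbb E[(z-z')^+]\le s+Q(s), \tag{8}$$

$$\mathbb E[z']-2s\,\mathbb E[\ell^-(z')]\ge2\big(W-s-Q(s)\big). \tag{9}$$

*Proof.* Let $R_0=1$, and $R_i=\max(R_{i-1},T_i)+s\Delta_i$ for $1\le i\le n$. Split $0,\dots,n$ into blocks of consecutive indices. A new block starts at 0, and at each $i\ge1$ with $T_i\ge R_{i-1}$. Number the blocks $0,\dots,q$. If block $j$ runs from $i$ to $i'$, put $A_j=T_i$ and $B_j=R_{i'}$. Put also $A_{q+1}=M$.

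Block 0 is $\{0\}$, so $A_0=B_0=1$. For $1\le j\le q$ we have $B_{j-1}\le A_j\le B_j$, and $B_j-A_j$ is $s$ times the sum of the $\Delta_i$ in block $j$. Telescoping within blocks gives

$$\sum_{j=0}^q\ln\frac{B_j}{A_j}=\sum_{i=1}^n\ln\frac{R_i}{\max(R_{i-1},T_i)}\le Q(s). \tag{10}$$

Set $z'=A_j$ if $B_{j-1}\le Z<B_j$ with $1\le j\le q$, and set $z'=M$ if $Z\ge B_q$. For $i$ in block $j$, the events $z'>T_i$, $z'>A_j$ and $Z\ge B_j$ coincide, and have probability $1/B_j$. Let $V=\sum_{j=0}^q(1-A_j/B_j)$. By (7),

$$s\,\mathbb E[\ell^-(z')]\le s+V. \tag{11}$$

Moreover,

$$\mathbb E[(z-z')^+]\le\sum_{j=0}^q\int_{A_j}^{B_j}\frac{T-A_j}{T^2}\,dT=\sum_{j=0}^q\ln\frac{B_j}{A_j}-V.$$

Together with (10) and (11), this proves (8).

Next, $\mathbb E[z']=1+\sum_{j=0}^q(A_{j+1}-A_j)/B_j$. Using $x-1\ge\ln x$ and then (10), we obtain

$$
\begin{aligned}
\mathbb E[z']-2V&\ge2\sum_{j=0}^q\Big(\frac{A_j+A_{j+1}}{2B_j}-1\Big)\\
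&\ge2\sum_{j=0}^q\ln\frac{1+A_{j+1}/A_j}2-2Q(s).
\end{aligned}
$$

The function $y\mapsto\ln\frac{1+e^y}2$ is convex and vanishes at 0, so it is superadditive on $[0,\infty)$. The last sum is therefore at least $W$. With (11), this proves (9). ∎

*Proof of Theorem 7.* Fix $\eta$, and write $c=c_\eta(X,\pi_M)$ and $C=C_b(\eta)$. We may assume that $c<C$, so that $c<C\le r_b<5$. By Lemmas 8 and 9(a),

$$Q(s)\le s+\Lambda\log_b(1+sa_b)\qquad\text{for }0<s\le4. \tag{12}$$

Suppose first that $\eta=0$. Dividing (12) by $s$ and letting $s\to0$ gives $\sum_i\Delta_i/T_i\le1+\Lambda/C$. The only atom of $z$ is at $M$, and it contributes at most 1 to $\mathbb E[\ell(z)]$. So (7) yields $\mathbb E[\ell(z)]\le3+\Lambda/C$. Hence $c\ge C-3C^2/\Lambda\ge C-75/\Lambda$.

Now let $\eta>0$. Take $t$ from Lemma 2, put $s=ct<5/2$, and take $z'$ from Lemma 10. We consider two cases.

*Case 1: (3) holds.* By (1), $\log_b(1+Cta_b)\le t+(1-t)\eta$. Combining this with (3), (8), (12) and $m\ge\Lambda$ gives

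$$\frac{2ct}\Lambda\ \ge\ \log_b\frac{1+Cta_b}{1+cta_b}\ \ge\ \frac{(C-c)\,ta_b}{(1+Cta_b)\ln b}.$$

Here $1+Cta_b\le(b+1)/2<5/2$ and $(\ln b)/a_b\le4\ln2<3$. Thus $C-c\le75/\Lambda$.

*Case 2: (4) holds.* Then $2s=c$, so the left side of (9) is at most 0. By Lemma 8,

$$W\le c+\sum_i\ln(1+c\rho_i^2/2). \tag{13}$$

Let $\Sigma=\sum_i\rho_i^2$. Comparing (13) with Lemma 9(b), and using $\ln x\ge1-1/x$, we get

$$5\ \ge\ \sum_i\ln\frac{2+r_b\rho_i^2}{2+c\rho_i^2}\ \ge\ \frac{(r_b-c)\,\Sigma}{7}.$$

Also $W\ge\Lambda/2$, since $(1+e^y)/2\ge e^{y/2}$. So (13) implies $\Lambda\le10+5\Sigma$. It follows that

$$(C-c)\Lambda\le(r_b-c)(10+5\Sigma)\le50+175=225.\qquad∎$$

We can now answer the question of Section 1.1.

**Corollary 11.** *For every algorithm $\mathcal A$ there is $b\in[2,b^*]$ such that $c_\eta(\mathcal A)\ge C_b(\eta)$ for all $\eta\ge0$. The Pareto-optimal error curves are exactly the curves $C_b$ with $b\in[2,b^*]$, and $C_b$ is the curve of $\mathrm{Shift}_b$.*

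*Proof.* Apply Theorem 7 to $\mathcal A(\pi_M)$, and let $M\to\infty$ along a sequence on which the resulting bases converge. The first claim follows once we know that $C_b(\eta)$ is continuous in $b$. This is clear for $\eta=0$. For $\eta>0$, the expression in (1) tends to infinity as $t\to0$, uniformly in $b\in[2,b^*]$. The infimum can thus be taken over a compact set, which gives continuity.

On $[2,b^*]$, the value $C_b(0)$ strictly decreases and $C_b(1)=r_b$ strictly increases. So none of these curves is pointwise at most another. The remaining claims follow from the first one and Theorem 5. ∎

For example, the best guarantee of an $r$-robust algorithm at a known error $\eta$ is $\min\{C_b(\eta): b\in[2,b^*],\ r_b\le r\}$.

## 4 Multiple advice

In this section the advice is a list $P=(\mu_1,\dots,\mu_k)$ of distributions, and schedules are 4-robust, so $b=2$. We define

$$c_\eta(X,P)=\max_jc_\eta(X,\mu_j).$$

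This is the worst ratio when at least one prediction has error at most $\eta$. For point masses and $\eta=0$, it is the multiple-advice consistency of [Angelopoulos et al., 2024]. The error curve of an algorithm is now the supremum over all lists of length $k$.

For $0<w\le1$, let

$$\gamma(w)=4\big(2^{1-w}-1+w\ln2\big),\qquad \tau_w=\frac{4\ln2}{\gamma(w)}.$$

The function $\gamma$ strictly decreases from 4 to $4\ln2$. Let $g_w$ be the function of period 1 given by $g_w(u)=\tau_w2^{(u-w)^+}$ on $(0,1]$. Its integral over a period is 1. Define

$$H_w(h)=\int_0^hg_w(u)\,du,\qquad\Gamma_w(\eta)=4\inf_{t\in I}\frac{2^{H_w^{-1}(t+(1-t)\eta)}-1}{t}.$$

Then $\Gamma_1=C_2$. Since $\tau_wh\le H_w(h)\le\tau_w(2^h-1)/\ln2$, we have $\Gamma_w(0)=\gamma(w)$. Taking $t=\sqrt\eta$ for small $\eta$ gives $\Gamma_w(\eta)\le\gamma(w)+O(\sqrt\eta)$, with an absolute constant.

Our upper bound allows the experts to be trusted unequally.

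**Theorem 12.** *Given distributions $\mu_1,\dots,\mu_k$ and positive weights $w_1,\dots,w_k$ of sum 1, there is a 4-robust schedule $X$ such that*

$$c_\eta(X,\mu_j)\le\Gamma_{w_j}(\eta)\qquad\text{for all }j\text{ and all }\eta\ge0.$$

The idea is that an expert of weight $w$ rules out at most a fraction $w$ of the phases. We view phases as points of the circle $\mathbb R/\mathbb Z$.

**Lemma 13.** *For every prediction and every $0<w<1$, there is an open set $U$ of phases, of measure at most $w$, such that $G_\lambda\ge H_w$ for all $\lambda\notin U$.*

*Proof.* Write $\tau=\tau_w<1$ and $\Phi(u)=\int_0^ug-\tau u$. Let

$$U=\{\lambda\in\mathbb R:\ \Phi(v)<\Phi(\lambda)\text{ for some }v>\lambda\}.$$

Since $\Phi$ is continuous and $\Phi(u+1)=\Phi(u)+1-\tau$, the set $U$ is open and periodic. Also, $\Phi$ attains its minimum on each half-line $[u,\infty)$, and does so outside $U$. So the components of $U$ are bounded.

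Let $(\alpha,\beta)$ be a component, and let $u\in(\alpha,\beta)$. The minimum of $\Phi$ on $[u,\infty)$ is attained in $[\beta,\infty)$. It equals $\Phi(\beta)$, because $\beta\notin U$. Hence $\Phi(u)>\Phi(\beta)$. This has two consequences.

- Letting $u\to\alpha$ and using $\alpha\notin U$, we get $\Phi(\alpha)=\Phi(\beta)$. So $g$ has mean $\tau$ on $(\alpha,\beta)$.
- We have $g<\tau$ at points arbitrarily close to $\beta$ from the left. Since $2^{-u}g(u)$ is nonincreasing, $g(\beta+x)\le\tau2^x$ for all $x\ge0$.

Take any nonempty finite set of components on the circle, of total length $w'$. The rest of the circle consists of arcs, each starting at the right end of a component. Their lengths $l_i$ sum to $1-w'$. Since $2^l-1$ is superadditive,

$$1=\int_0^1g\ \le\ \tau w'+\tau\sum_i\frac{2^{l_i}-1}{\ln2}\ \le\ \tau\Big(w'+\frac{2^{1-w'}-1}{\ln2}\Big)=\frac{\gamma(w')}{\gamma(w)}.$$

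Thus $w'\le w$, and so $U$ has measure at most $w$.

Finally, let $\lambda\notin U$. Then $G_\lambda(h)\ge\tau h$, so $G_\lambda-H_w$ is nonnegative on $[0,w]$. This difference vanishes at 1. Almost everywhere on $[w,1]$, its derivative is

$$2^h\big(2^{-h}g(\lambda+h)-\tau2^{-w}\big),$$

which can change sign only from positive to negative. The difference is therefore nonnegative on $[w,1]$ as well. It has period 1, which completes the proof. ∎

*Proof of Theorem 12.* The case $k=1$ is Theorem 5. For $k\ge2$, let $U_j$ be the set given by Lemma 13 for $\mu_j$ and $w_j$. Suppose that these sets cover the circle. They are open and their measures sum to at most 1, so they are pairwise disjoint. Since the circle is connected, one of them is the whole circle, which contradicts $w_j<1$. Hence some $\lambda$ avoids all of them. Apply Theorem 4 to $X_2(\lambda)$ and each $\mu_j$. ∎

We next show that equal weights give a tight result.

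**Theorem 14.** *For $k$ distributional predictions, the optimal consistency of a 4-robust algorithm is $\gamma(1/k)$. Every 4-robust algorithm $\mathcal A$ with this consistency has $c_\eta(\mathcal A)\ge\Gamma_{1/k}(\eta)$ for all $\eta\ge0$.*

*Proof.* For $0<v\le1$, let $\nu_v$ be the distribution on $[1,2^v]$ with

$$\Pr[z\ge T]=2^v/T-1\qquad\text{for }1<T\le2^v.$$

It has mass $2-2^v$ at 1. For $T=2^u\in(1,2]$, the sum in Definition 3 equals $T(1+\Pr[z\ge T])=\max(T,2^v)$. So the phase density of $\nu_v$ is $g_v$.

Let $w=1/k$ and $0\le\varepsilon<w$. Let $\mu_j$ be $\nu_{w-\varepsilon}$ scaled by $2^{jw}$, so that its phase density is $g_{w-\varepsilon}(u-jw)$. By (6), every phase in the arc $(jw,\,jw+w-\varepsilon]$ has consistency $\gamma(w-\varepsilon)$ on $\mu_j$. For $\varepsilon=0$, these arcs cover the circle. With Proposition 1 and Theorem 12, this proves the first claim, and the second for $\eta=0$.

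For $\varepsilon>0$ we have $\gamma(w-\varepsilon)>\gamma(w)$. Algorithm $\mathcal A$ must therefore choose a phase $\lambda\in(jw-\varepsilon,\,jw]$ for some $j$. Phase densities in base 2 are bounded by 2, so for the prediction $\mu_j$,

$$G_\lambda\le H_{w-\varepsilon}+2\varepsilon\le H_w+\delta,$$

where $\delta=2\varepsilon+\int_0^1|g_{w-\varepsilon}-g_w|$ tends to 0 with $\varepsilon$. For $\eta>2\delta$ and $t\le\frac12$, this implies

$$G_\lambda^{-1}\big(t+(1-t)\eta\big)\ \ge\ H_w^{-1}\big(t+(1-t)(\eta-2\delta)\big).$$

For $t=1$, both sides equal 1. The equality in Theorem 4 now gives $c_\eta(\mathcal A)\ge\Gamma_w(\eta-2\delta)$. By the compactness argument of Corollary 11, $\Gamma_w$ is continuous on $(0,\infty)$. Letting $\varepsilon\to0$ proves the second claim. ∎

The cost of predicting distributions rather than points is

$$\gamma(1/k)-2^{2-1/k}=4\Big(2^{-1/k}-1+\frac{\ln2}k\Big)\le\frac{2\ln^22}{k^2}<\frac1{k^2}.$$

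## 5 Numerical evaluation

### 5.1 Distributional advice

The table lists values of (1), rounded to two decimals.

| $b$ | $\eta=0$ | $0.01$ | $0.05$ | $0.1$ | $0.2$ | $\ge1$ |
|---|---|---|---|---|---|---|
| $2$ | 2.77 | 3.10 | 3.47 | 3.71 | 4.00 | 4.00 |
| $2.5$ | 2.55 | 2.89 | 3.33 | 3.63 | 4.07 | 4.17 |
| $3$ | 2.47 | 2.85 | 3.34 | 3.70 | 4.20 | 4.50 |
| $b^*$ | 2.46 | 2.86 | 3.40 | 3.82 | 4.40 | 4.91 |

The base $b^*$ has the best consistency, but it already loses to base 3 at an error of one percent.

These guarantees are worst cases over predictions, and $\mathrm{Shift}_b$ need not be the most consistent schedule for a given prediction. For a point mass at $T$, $\mathrm{Shift}_2$ completes a contract at $T/(2\ln2)\approx0.72\,T$. Its consistency there is $4\ln2$ rather than 2. This removes the brittleness without changing the worst-case consistency.

### 5.2 Multiple advice

The next table compares the optimal consistencies for points and for distributions.

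| $k$ | 1 | 2 | 3 | 4 | 10 |
|---|---|---|---|---|---|
| $k$ points: $2^{2-1/k}$ | 2.00 | 2.83 | 3.17 | 3.36 | 3.73 |
| $k$ distributions: $\gamma(1/k)$ | 2.77 | 3.04 | 3.27 | 3.42 | 3.74 |

Theorem 12 applies to point masses too. The gap between the rows therefore also bounds the consistency that one must give up to make a schedule for $k$ predicted times smooth.

## 6 Conclusion

We determined all Pareto-optimal error curves for deterministic contract scheduling with one predicted distribution. The base of an exponential schedule selects the curve, and one phase attains it at every error. For several distributions, we found the optimal consistency at robustness 4 and the best curve compatible with it.

With several distributions, it remains to describe the curves that give up some consistency or robustness. It would also be interesting to know whether one parameter still suffices on several processors, where contracts overlap and the identity behind Lemma 8 no longer applies.

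## Appendix

## A Omitted proofs

*Proof of Lemma 2.* For $\varepsilon\ge0$, let

$$\Psi(\varepsilon)=\sup\big\{\mathbb E[z']-c\,\mathbb E[\ell(z')]\ :\ \mathbb E|z-z'|\le\varepsilon\big\}.$$

This function is finite and nondecreasing. It is concave, because we can mix the joint laws of two pairs $(z,z')$. By the definition of $c$, we have $\Psi(\eta m)\le0$. Since $\eta m>0$, the function has a supergradient $L\ge0$ at this point. So every perturbation satisfies

$$\mathbb E[z']-c\,\mathbb E[\ell(z')]\le L\big(\mathbb E|z-z'|-\eta m\big).$$

Applying this to $(1-\delta)z'$ and letting $\delta\downarrow0$, monotone convergence gives

$$\mathbb E[z']-c\,\mathbb E[\ell^-(z')]\le L\big(\mathbb E|z-z'|-\eta m\big). \tag{14}$$

Given $z'$, let $d^-=\mathbb E[(z-z')^+]$ and $d^+=\mathbb E[(z'-z)^+]$.

If $L\ge1$, take $t=1/(L+1)$. Apply (14) to $\min(z,z')$, and use the monotonicity of $\ell^-$. This yields

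$$m-d^--c\,\mathbb E[\ell^-(z')]\le L(d^--\eta m).$$

Multiplying by $t$ and rearranging gives (3).

If $L<1$, take $t=\frac12$, and suppose that (4) fails. Then both sides of (14) are positive, so (14) remains true with $L$ replaced by 1. It then reads

$$m-d^-+d^+-c\,\mathbb E[\ell^-(z')]\le d^-+d^+-\eta m,$$

which is (3) for $t=\frac12$. ∎

*Proof of Lemma 9.* Let $a(y)=(1-e^{-y})^2$, so that $a(y_i)=\rho_i^2$ and $a(\ln b)=a_b$. Since $a''(y)=2e^{-y}(2e^{-y}-1)$, the function $a$ is concave on $[\ln2,\infty)$. Since $e^{-y}(1-e^{-y})\le\frac14$, we also have

$$a(y)\le\frac{e^y-1}4\quad\text{for }y\ge0,\qquad\text{with equality at }y=\ln2. \tag{15}$$

(a) The function $f(y)=\ln(1+s\,a(y))$ is concave on $[\ln2,\infty)$. By (15),

$$f(y)\le\ln\Big(1-\frac s4+\frac s4e^y\Big).$$

For $s\le4$, the right side is convex in $y$. It vanishes at 0 and agrees with $f$ at $\ln2$. Hence $f(y)\le\frac y{\ln2}f(\ln2)$ for $0\le y\le\ln2$.

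Put $\tilde y_i=\max(y_i,\ln2)$. Then $f(y_i)\le\omega_if(\tilde y_i)$ and $\omega_i\tilde y_i=y_i$. With $\bar y=\Lambda/N$, Jensen's inequality gives

$$\sum_if(y_i)\le Nf(\bar y)=\Lambda\,\frac{f(\bar y)}{\bar y}.$$

If $\bar y\le\ln b^*$, this is the claim. Otherwise, write

$$\frac{f(y)}y=\frac{\ln(1+s\,a(y))}{a(y)}\cdot\frac{a(y)}y .$$

Both factors are positive and decreasing on $[\ln b^*,\infty)$. So we may replace $\bar y$ by $\ln b^*=\ln b$.

(b) Let

$$F(y)=\ln\frac{2+r_b\,a(y)}{1+e^y},\qquad\sigma=\frac{b-2}{b+1}\ge0.$$

We must show that $\sum_iF(y_i)\le0$. Since $N\ln b\le\Lambda$, it suffices to prove, for each $i$, that

$$F(y_i)\le\sigma\,(\omega_i\ln b-y_i). \tag{16}$$

The function $F$ is concave on $[\ln2,\infty)$. From $r_ba_b=b-1$ and $r_b\,a'(\ln b)=2$, we get $F(\ln b)=0$ and $F'(\ln b)=-\sigma$. So for $y_i\ge\ln2$, (16) is the tangent inequality at $\ln b$.

For $y=y_i<\ln2$, we use (15) and $\frac{e^y-1}{e^y+1}\le\frac y2$ to obtain

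$$F(y)\le\ln\Big(1+\Big(\frac{r_b}4-1\Big)\frac{e^y-1}{e^y+1}\Big)\le\frac{(b-2)^2}{8(b-1)}\,y.$$

Since $\log_2x\ge x-1$ on $[1,2]$, the right side of (16) equals

$$\sigma\,y\log_2\frac b2\ \ge\ \frac{(b-2)^2}{2(b+1)}\,y.$$

As $2(b+1)\le8(b-1)$ for $b\ge2$, inequality (16) follows. ∎
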